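\documentclass[10pt, journal]{IEEEtran}

\usepackage{cite}
\usepackage{amssymb}
\usepackage[cmex10]{amsmath}
\usepackage{enumerate}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\p}{\mathrm{p}}
\newcommand{\rf}{\mathrm{r}}
\newcommand{\ct}{\mathrm{c}}
\newcommand{\f}{\mathrm{f}}
\newcommand{\ax}{\mathrm{a}}
\newcommand{\dx}{\mathrm{d}}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator{\sat}{sat}

\begin{document}

\title{\LARGE \bf Event-Triggered Tracking Control of Smooth Networked Multi-Agent Systems with a Quadratically Small Residual}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how accurately nonlinear agents can track their references over asynchronous networks with scheduling protocols, delays and zero-order holds. If the packets carry the sampled values, the residual error is in general of first order in the sampling period $T$ and the delay $\Delta$, whatever the triggering rule. We add to each transmitted value a model-free correction, computed from the local signal and the arrival times of earlier packets. We assume smooth dynamics, bounded references with Lipschitz feedforward, and protocols with fading memory, such as Round-Robin and Try-Once-Discard. For small delays, and under Lyapunov conditions of Ren and Dimarogonas with added regularity and growth requirements, we prove a global input-to-state estimate with residual $O((T+\Delta)^{2})$ on their whole admissible region of $(T,\Delta)$. This order is optimal among causal schemes with zero-order holds. A second result, which is regional in general, allows delays longer than the sampling period. It admits $T+\Delta$ of order $\sqrt{\mu}$, where $\mu$ is the network-free decay rate, whereas uncorrected transmission can fail as soon as $T>2\mu$. Two analytical examples illustrate the results.
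\end{abstract}

\section{Introduction}
\label{sec-introduction}

In networked multi-agent systems (MAS), sensors, controllers and actuators exchange packets over shared channels. The controllers are commonly obtained by emulation: they are designed without the networks, and one then determines a maximally allowable sampling period (MASP) and a maximally allowable delay (MAD) for which the design remains valid \cite{Walsh, NesicTeel, Carnevale, Heemels}. Periodic event-triggered control saves packets by deciding at each sampling instant whether to transmit. For nonlinear systems it has been developed with multiple networks \cite{Wang}, with delays longer than the sampling period \cite{YuChen}, and for MAS \cite{Scheres}.

Tracking is harder than stabilization, because the feedforward input and the reference output keep moving and their network-induced errors $e_{\f}$ and $e_{\rf}$ do not vanish. These errors are treated as perturbations in \cite{Wouw, Postoyan, RenXiong, RenQuant}. The closest result is due to Ren and Dimarogonas \cite[Theorem 1]{RD}. For MAS with asynchronous networks, small delays and decentralized event-triggered mechanisms (ETMs), it gives a region of MASPs and MADs on which the tracking error is input-to-state stable (ISS) with respect to $e_{\f}$, $e_{\rf}$ and the disturbance. The signals $e_{\f}$ and $e_{\rf}$ are generated inside the loop, and the theorem does not bound them. For a moving reference they are at best of first order in the sampling period $T$ and the delay $\Delta$, and the same is true of the resulting tracking guarantee.

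In this paper, we raise the order of this guarantee from one to two. We keep the controllers, the protocols, the packet size and the zero-order holds (ZOHs). We change the transmitted value, to which a multiple of the accumulated hold error is added, and we trigger on the corrected value. Throughout, the dynamics are of class $C^{2}$, the reference is bounded with Lipschitz feedforward, and the protocols have fading memory.

Our first contribution is Theorem \ref{thm-1}. It assumes small delays and Lyapunov conditions of \cite{RD}, with the changes listed in Remark \ref{rmk-assumptions}. On the entire MASP--MAD region of \cite{RD}, it gives a global estimate that contains no internal signal. The residual tracking error is $O((T+\Delta)^{2})$ when the Lyapunov function has a locally quadratic lower bound. The sender needs its local signal and the arrival times of its packets. If it has only the samples and no acknowledgements, and the feedforward has a Lipschitz derivative, the residual is $O(T^{2}+\Delta)$.

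Our second contribution is Theorem \ref{thm-2}, which removes the small-delay condition and the Lyapunov conditions on the network-induced errors. For fixed Lipschitz-type bounds, it admits $T+\Delta$ of order $\sqrt{\mu}$, where $\mu$ is the network-free decay rate. The result is regional in general, and global for globally Lipschitz loops in which the errors enter through a constant matrix. In an example, uncorrected transmission is unstable for every triggering rule once $T>2\mu$.

Our third contribution is Theorem \ref{thm-3}. For a class of plants with constant input matrix, it shows that uncorrected transmission has a residual of at least first order, and that every causal ZOH scheme has a residual of at least second order. Hence the order in Theorem \ref{thm-1} is optimal, and it cannot be reached by a sharper analysis of the existing scheme.

The idea of feeding back an accumulated error is not new. It underlies delta-sigma modulation \cite{Inose} and error feedback in optimization \cite{Stich}. In co-simulation it is known as balance correction \cite{Moshagen1}; see also \cite{Sadjina}. A gain of one order of convergence is reported numerically in \cite{Moshagen2}. Shifting the state by the accumulated error is a device from averaging, and is used in \cite{Stich} and for spiking controllers in \cite{Eilers}. Higher accuracy can also be sought by model-based redesign \cite{NesicGrune} or by richer holds \cite{Rajan}, neither of which is used here. To our knowledge, the closed-loop estimates below, under scheduling, variable delays and event-triggering, are new.

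Section \ref{sec-preliminaries} fixes the notation and Section \ref{sec-problem} states the problem. Section \ref{sec-model} develops the corrected transmission model. Section \ref{sec-main} contains the main results, and Section \ref{sec-limits} the lower bounds. Examples and conclusions follow in Sections \ref{sec-examples} and \ref{sec-conclusion}. The proofs are in the appendices.

\section{Preliminaries}
\label{sec-preliminaries}

We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, $(x,y)$ for a stacked vector, and $s_{+}:=\max\{s,0\}$. The classes $\mathcal{K}_{\infty}$ and $\mathcal{KL}$ have their usual meaning. For a signal $y$ on $[0,\infty)$, $\|y\|$ is its essential supremum norm, and for $\sigma>0$,
\begin{equation*}
\|y\|_{\sigma,t}:=\esssup_{0\leq s\leq t}\ \exp(-\sigma(t-s))|y(s)|.
\end{equation*}
Signals with jumps are right-continuous, $y(t^{-})$ is the left limit, and $y^{+}$ is the value after a jump.

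We use the following facts on the Clarke derivative $\Phi^{\circ}$ of a locally Lipschitz function $\Phi$ \cite[Sections 2.1 and 2.5]{Clarke}. The map $\Phi^{\circ}(y;\cdot)$ is subadditive, and $\Phi^{\circ}(y;v)\leq K|v|$ if $\Phi$ is $K$-Lipschitz near $y$. If $\langle\nabla\Phi,G\rangle\leq\psi$ almost everywhere, with $G$ and $\psi$ continuous, then $\Phi^{\circ}(y;G(y))\leq\psi(y)$ everywhere. Along an absolutely continuous curve, $\frac{d}{dt}\Phi(y)\leq\Phi^{\circ}(y;\dot{y})$ for almost all $t$. Gradient inequalities that hold almost everywhere can therefore be used along solutions.

\section{Problem Formulation}
\label{sec-problem}

\subsection{Tracking Problem of Networked MAS}

As in \cite{RD}, agent $i\in\{1,\ldots,N\}$, its reference and its controller are
\begin{equation}
\label{eq-mas}
\begin{aligned}
\dot{x}^{i}_{\p}&=f^{i}_{\p}(x_{\p},\hat{u}^{i}_{\ct}+\hat{u}^{i}_{\f},w_{\p}), & y^{i}_{\p}&=g^{i}_{\p}(x^{i}_{\p}),\\
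\dot{x}^{i}_{\rf}&=f^{i}_{\p}(x_{\rf},u^{i}_{\f},w_{\rf}), & y^{i}_{\rf}&=g^{i}_{\p}(x^{i}_{\rf}),\\
\dot{x}^{i}_{\ct}&=f^{i}_{\ct}(x^{i}_{\ct},\hat{y}^{i}_{\p},\hat{y}^{i}_{\rf},w_{\ct}), & u^{i}_{\ct}&=g^{i}_{\ct}(x^{i}_{\ct}).
\end{aligned}
\end{equation}
Signals without the index $i$ are stacked over all agents. The feedforward input is $u_{\f}$, and the disturbance $w:=(w_{\p},w_{\rf},w_{\ct})$ is measurable and bounded. Network $i$ carries $z_{i}:=(y^{i}_{\p},y^{i}_{\rf},u^{i}_{\ct},u^{i}_{\f})$, and $\hat{z}_{i}$ denotes the value held at the receiving side. Define the errors
\begin{gather*}
e_{i}:=\hat{z}_{i}-z_{i}=(e^{i}_{\p},e^{i}_{\rf},e^{i}_{\ct},e^{i}_{\f}),\\
e^{i}_{\ax}:=(e^{i}_{\p}-e^{i}_{\rf},e^{i}_{\ct}),\qquad e^{i}_{\dx}:=(e^{i}_{\rf},e^{i}_{\f}),
\end{gather*}
so that $|e_{i}|\leq|e^{i}_{\ax}|+2|e^{i}_{\dx}|$. With the tracking error $\eta:=x_{\p}-x_{\rf}$ and the state $x:=(\eta,x_{\rf},x_{\ct})$, system \eqref{eq-mas} becomes
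\begin{equation}
\label{eq-sys}
\dot{x}=f(x,u_{\f},e,w),\qquad z=g(x,u_{\f}).
\end{equation}
The chain rule gives $\dot{z}_{i}=Z_{i}(x,u_{\f},\dot{u}_{\f},e,w)$.

\begin{assumption}
\label{asn-1}
The maps $f$ and $g$ are of class $C^{2}$, and $u_{\f}$ is Lipschitz. There is $R>0$ such that $|x_{\rf}|,|u_{\f}|,|\dot{u}_{\f}|\leq R$ along the solutions considered, and $|(\hat{y}_{\rf}(0),\hat{u}_{\f}(0))|\leq R$.
\end{assumption}

Our upper bounds use the dynamics only through \eqref{eq-sys}. They also cover references driven by $\hat{u}_{\f}$, and static controllers located at the actuators, for which $x_{\ct}$ and $u_{\ct}$ are deleted.

\subsection{Information Transmission over Multiple Networks}

The vector $z_{i}$ is divided into $\ell_{i}$ blocks, one for each node of network $i$. At a sampling instant $t^{i}_{j}$, $j\geq1$, either one node sends a packet or the network is \emph{silent}. On arrival, a packet overwrites the corresponding block of $\hat{z}_{i}$. Between arrivals, $\hat{z}_{i}$ is constant.

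\begin{assumption}
\label{asn-2}
The sampling instants $0=t^{i}_{0}<t^{i}_{1}<\cdots$ tend to infinity and satisfy $t^{i}_{j+1}-t^{i}_{j}\leq T_{i}$. The packets of network $i$ arrive in the order of sending, with delays in $[0,\Delta_{i}]$.
\end{assumption}

The networks need not be synchronized. The delays are called \emph{small} if every packet arrives no later than the next sampling instant of its network. In case of equality, the arrival is processed first.

\subsection{Time-Scheduling Protocols}

A protocol is a map $P_{i}(\kappa,a)$ that sets one block of the vector $a$ to zero. The block may depend on $a$ and on the number $\kappa$ of earlier transmissions. We require that the protocol has fading memory; compare \cite{NesicTeel, Tabbara}.

\begin{assumption}
\label{asn-3}
There exist $\Lambda_{i},n_{i}\geq1$ such that, for every $\kappa$ and all vectors $v_{0},v_{1},\ldots$, the sequence $\xi_{0}=v_{0}$, $\xi_{k+1}=P_{i}(\kappa+k,\xi_{k})+v_{k+1}$ satisfies
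\begin{equation}
\label{eq-protocol}
|\xi_{J}|\leq\Lambda_{i}\sum^{J}_{k=0}\exp(-(J-k)/n_{i})|v_{k}|,\qquad J\geq0.
\end{equation}
\end{assumption}

The Round-Robin protocol serves the nodes cyclically. Then $v_{k}$ is erased after $\ell_{i}$ steps, so \eqref{eq-protocol} holds with $\Lambda_{i}=3$ and $n_{i}=\ell_{i}$. The Try-Once-Discard (TOD) protocol serves a largest block. Then $|P_{i}(\kappa,a)|\leq\sqrt{1-1/\ell_{i}}\,|a|$, so \eqref{eq-protocol} holds with $\Lambda_{i}=1$ and $n_{i}=2\ell_{i}$. The time scale of network $i$ is measured by
\begin{equation}
\label{eq-h}
h_{i}:=\Lambda_{i}(\Delta_{i}+(n_{i}+1)T_{i}).
\end{equation}
Our objective is a residual tracking error of order $\max_{i}h^{2}_{i}$.

\section{Development of Corrected Transmission Model}
\label{sec-model}

\subsection{Decentralized Event-Triggered Mechanisms}

Choose $\bar{c}\in(0,\infty]$, and let $\sat$ be the projection onto the ball of radius $\bar{c}$ about the origin. Network $i$ chooses a time constant $\theta_{i}\geq5h_{i}$ and generates a correction $c_{i}$ by
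\begin{equation}
\label{eq-filter}
\theta_{i}\dot{c}_{i}=-c_{i}-\sat(d_{i}),\quad d_{i}:=\hat{z}_{i}-z_{i}-c_{i},\quad c_{i}(0)=0.
\end{equation}
Thus $|c_{i}|\leq\bar{c}$ at all times, and $\theta_{i}\dot{c}_{i}=-e_{i}$ whenever $|d_{i}|\leq\bar{c}$. We write $\theta:=\max_{i}\theta_{i}$.

The packets carry blocks of $s_{i}:=z_{i}+c_{i}$. The sender records the values it has sent in $\hat{s}_{i}$, with $\hat{s}_{i}(0)=\hat{z}_{i}(0)$, and applies the protocol to $a_{i}:=\hat{s}_{i}-s_{i}$. At a transmission,
\begin{equation}
\label{eq-send}
a^{+}_{i}=P_{i}(\kappa_{i},a_{i}),\qquad\kappa^{+}_{i}=\kappa_{i}+1.
\end{equation}
Given a continuous threshold signal $\delta_{i}\geq0$, a packet must be sent at $t^{i}_{j}$ if
\begin{equation}
\label{eq-trigger}
|a_{i}({t^{i}_{j}}^{-})|>\delta_{i}(t^{i}_{j}).
\end{equation}
Unless stated otherwise, packets may also be sent at other sampling instants. The rule \eqref{eq-trigger} can therefore be combined with any other ETM.

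\subsection{Properties of the Model}

The first property is that the correction does not enlarge the order of the network-induced error. It concerns one network and does not involve the agents.

\begin{lemma}
\label{lem-1}
Let Assumptions \ref{asn-2}--\ref{asn-3} hold, let $z_{i}$ be any locally Lipschitz signal, and let $\theta_{i}\geq5h_{i}$ and $0<\sigma\leq1/(4\theta_{i})$. Define
\begin{equation*}
E_{i}(t):=\Lambda_{i}\|\delta_{i}\|_{\sigma,t}+\Lambda_{i}\exp(-\sigma t)|e_{i}(0)|+h_{i}\|\dot{z}_{i}\|_{\sigma,t}.
\end{equation*}
Then
\begin{equation}
\label{eq-lem-a}
\max\{|e_{i}|,\theta_{i}|\dot{c}_{i}|\}\leq|c_{i}|+|d_{i}|\leq5E_{i}.
\end{equation}
Moreover, summing over the transmissions in any interval $(t',t'']$,
\begin{equation}
\label{eq-lem-b}
\sum_{j}|a_{i}({t^{i}_{j}}^{-})|\leq\Lambda_{i}(n_{i}+1)\Big(|a_{i}(t')|+\int^{t''}_{t'}|\dot{s}_{i}|\,dt\Big).
\end{equation}
\end{lemma}

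The proof is given in Appendix \ref{app-A}. The second property is that the linear effect of $e$ can be removed from \eqref{eq-sys}. Define
\begin{gather*}
B:=\frac{\partial f}{\partial e}(x,u_{\f},0,0),\qquad q:=(\theta_{1}c_{1},\ldots,\theta_{N}c_{N}),\\
o_{i}:=d_{i}-\sat(d_{i}),\qquad\tilde{x}:=x+Bq.
\end{gather*}
By \eqref{eq-filter}, $\dot{q}=-e+o$. Hence $\tilde{x}(0)=x(0)$ and
\begin{align}
\label{eq-shift}
\dot{\tilde{x}}&=f(\tilde{x},u_{\f},0,0)+\pi,\\
\label{eq-pi}
\pi&:=[f(x,u_{\f},e,w)-f(x,u_{\f},0,0)-Be]+Bo+\dot{B}q\nonumber\\
&\quad+[f(x,u_{\f},0,0)-f(\tilde{x},u_{\f},0,0)],
\end{align}
where $\dot{B}$ is the derivative of $B$ along \eqref{eq-sys}. If $w=0$ and $c$, $d$ are of order $\theta$, then every term of $\pi$ is of order $\theta^{2}$. The next section turns this observation into closed-loop estimates.

\section{Tracking Performance Analysis}
\label{sec-main}

\subsection{Assumptions}

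The next two assumptions use a memory variable $m_{i}$, of the same dimension as $e_{i}$, and a mode $b_{i}\in\{0,1\}$, as in \cite{Heemels, RD}. They share the functions $\alpha_{1},\alpha_{2},\alpha_{3}\in\mathcal{K}_{\infty}$. All inequalities are required for $|u_{\f}|,|\dot{u}_{\f}|\leq R$ and all values of the other variables, except that \eqref{eq-W4} is required for almost all $(e_{i},m_{i})$ and \eqref{eq-V3} for almost all $x$.

\begin{assumption}
\label{asn-4}
For each $i$ there is a function $W_{i}(e_{i},m_{i},\kappa_{i},b_{i})$ that is locally Lipschitz in $(e_{i},m_{i})$ and Lipschitz in $e_{i}$ with a global constant $M_{W}$. There are $\lambda_{i}\in[0,1)$, $L_{ib}\geq0$ and continuous $H_{ib}\geq0$ such that
\begin{align}
\label{eq-W1}
&\alpha_{1}(|e^{i}_{\ax}|)\leq W_{i}(e_{i},m_{i},\kappa_{i},b_{i})\leq\alpha_{2}(|(e_{i},m_{i})|),\\
\label{eq-W2}
&W_{i}(e_{i},P_{i}(\kappa_{i},e_{i})-e_{i},\kappa_{i}+1,1)\nonumber\\
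&\qquad\leq\lambda_{i}W_{i}(e_{i},m_{i},\kappa_{i},0)+\alpha_{3}(|e^{i}_{\dx}|),\\
\label{eq-W3}
&W_{i}(e_{i}+m_{i},-e_{i}-m_{i},\kappa_{i},0)\nonumber\\
&\qquad\leq W_{i}(e_{i},m_{i},\kappa_{i},1)+\alpha_{3}(|e^{i}_{\dx}|),\\
\label{eq-W4}
&\Big\langle\frac{\partial W_{i}}{\partial e_{i}},-Z_{i}\Big\rangle\leq L_{ib_{i}}W_{i}+H_{ib_{i}}(x,e)+\alpha_{3}(|(e_{\dx},w)|).
\end{align}
\end{assumption}

\begin{assumption}
\label{asn-5}
There exist a function $V\geq0$, with $\sqrt{V}$ locally Lipschitz, and constants $\mu,\mu_{0},\gamma_{ib}>0$ such that
\begin{align}
\label{eq-V1}
&\alpha_{1}(|\eta|)\leq V(x)\leq\alpha_{2}(|x|),\\
\label{eq-V2}
&|x_{\ct}|\leq\alpha_{2}(1+V(x)+|x_{\rf}|),\\
\label{eq-V3}
&\langle\nabla V(x),f(x,u_{\f},e,w)\rangle\leq-2\mu V(x)+\alpha_{3}(|(e_{\dx},w)|)\nonumber\\
&\qquad+\sum^{N}_{i=1}\big[(\gamma^{2}_{ib_{i}}-\mu_{0})W^{2}_{i}-H^{2}_{ib_{i}}(x,e)\big].
\end{align}
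\end{assumption}

\begin{remark}
\label{rmk-assumptions}
These conditions come from \cite[Assumptions 4--6]{RD}, with the comparison functions merged. We do not need conditions (26) and (31) of \cite{RD}, the two additional negative terms in its (30), or a minimal sampling interval. We add Assumptions \ref{asn-1} and \ref{asn-3}, the global constant $M_{W}$, the bound \eqref{eq-V2}, and the Lipschitz property of $\sqrt{V}$, which every nonnegative $C^{2}$ function has.

One further change is necessary. The upper bound in \cite[(24)]{RD} is $\alpha_{2}(|e_{i}|)$. Together with \eqref{eq-W3} at $e_{i}=0$, it would force $W_{i}(m_{i},-m_{i},\kappa_{i},0)=0$ for all $m_{i}$, which contradicts the lower bound. We let the upper bound depend on $m_{i}$, as in \cite{Heemels}. Our proofs do not invoke the theorems of \cite{RD}.
\hfill$\square$
\end{remark}

To describe the admissible region, take $\varrho_{ib}>0$ and solutions of
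\begin{equation}
\label{eq-phi}
\dot{\phi}_{ib}=-2L_{ib}\phi_{ib}-\gamma_{ib}[(1+\varrho_{ib})\phi^{2}_{ib}+1],\quad b\in\{0,1\}.
\end{equation}
Let $\bar{T}_{i}>0$ and $\bar{\Delta}_{i}\in[0,\bar{T}_{i}]$ be such that $\phi_{i0}>0$ on $[0,\bar{T}_{i}]$, $\phi_{i1}>0$ on $[0,\bar{\Delta}_{i}]$, and
\begin{subequations}
\label{eq-region}
\begin{align}
\label{eq-region-a}
\gamma_{i0}\phi_{i0}(\tau)&\geq(1+\varrho_{i1})\lambda^{2}_{i}\gamma_{i1}\phi_{i1}(0), &&\tau\in[0,\bar{T}_{i}],\\
\label{eq-region-b}
\gamma_{i1}\phi_{i1}(\tau)&\geq(1+\varrho_{i0})\gamma_{i0}\phi_{i0}(\tau), &&\tau\in[0,\bar{\Delta}_{i}].
\end{align}
\end{subequations}
Condition (36) of \cite{RD} is \eqref{eq-region} with a number $\bar{\lambda}_{i}\geq\lambda_{i}$ in place of $\lambda_{i}$. Hence every MASP and MAD admitted there is admitted here.

\subsection{Global Tracking Estimate}

We now state the main result. Let $X_{0}:=|(x(0),e(0))|$, and let $N_{i}(t)$ be the number of packets sent by network $i$ up to time $t$.

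\begin{theorem}
\label{thm-1}
Consider the system \eqref{eq-sys} with the scheme \eqref{eq-filter}--\eqref{eq-trigger}. Let Assumptions \ref{asn-1}--\ref{asn-5} and \eqref{eq-region} hold, and let the delays be small. Fix $\bar{c},\bar{\theta}\in(0,\infty)$. There exist $\beta\in\mathcal{KL}$, $\chi\in\mathcal{K}_{\infty}$ and $C>0$ such that, whenever
\begin{equation}
\label{eq-params}
T_{i}\leq\bar{T}_{i},\quad\Delta_{i}\leq\bar{\Delta}_{i},\quad5h_{i}\leq\theta_{i}\leq\bar{\theta},\quad\delta_{i}\leq\theta_{i}
\end{equation}
for all $i$, every solution exists for all $t\geq0$ and has the following properties.
\begin{enumerate}[i)]
\item For all $t\geq0$,
\begin{align}
\label{eq-main}
\sqrt{V(x(t))}&\leq\beta(X_{0},t)+\chi(\|w\|)+C\theta^{2},\\
\label{eq-main-e}
|e(t)|&\leq\beta(X_{0},t)+\chi(\|w\|)+C\theta.
\end{align}
\item If $\liminf_{s\to0}\alpha_{1}(s)/s^{2}>0$, then for all $t\geq0$,
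\begin{equation}
\label{eq-main-eta}
|\eta(t)|\leq\beta(X_{0},t)+\chi(\|w\|)+C\theta^{2}.
\end{equation}
\item If $\delta_{i}\equiv\theta_{i}$ and network $i$ transmits only when \eqref{eq-trigger} holds, then
\begin{equation}
\label{eq-rate}
\limsup_{t\to\infty}\frac{N_{i}(t)}{t}\leq\frac{C+\chi(\|w\|)}{\theta_{i}}.
\end{equation}
\end{enumerate}
\end{theorem}

The proofs of this and the following results are in Appendix \ref{app-B}. Note that $\beta$, $\chi$ and $C$ do not depend on the parameters in \eqref{eq-params}. The choice $\theta_{i}=5h_{i}$ is possible on the whole region \eqref{eq-region} if $\bar{\theta}$ is large enough, and it gives a residual of order $\max_{i}(T_{i}+\Delta_{i})^{2}$. Alternatively, let $w=0$ and take $\theta_{i}=\delta_{i}$ of order $\sqrt{\epsilon}$. In case ii), accuracy $\epsilon$ is then reached with $O(\epsilon^{-1/2})$ packets per unit time, for all networks with $5h_{i}\leq\theta_{i}$, however fast they sample.

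The filter \eqref{eq-filter} uses $z_{i}$ between the samples, and it uses the arrival times through $\hat{z}_{i}$. Both requirements can be relaxed. Let $z^{\sharp}_{i}$ be the piecewise linear interpolant of the samples $z_{i}(t^{i}_{j})$. Since $c_{i}$ is needed only at sampling instants, the sender can wait until $t^{i}_{j}$ and then integrate \eqref{eq-filter} over $[t^{i}_{j-1},t^{i}_{j}]$ with $z^{\sharp}_{i}$ in place of $z_{i}$.

\begin{corollary}
\label{cor-1}
In the setting of Theorem \ref{thm-1}, let $\dot{u}_{\f}$ be $R$-Lipschitz.
\begin{enumerate}[a)]
\item If $z_{i}$ is replaced by $z^{\sharp}_{i}$ in \eqref{eq-filter}, then Theorem \ref{thm-1} remains true.
\item If in addition $\hat{z}_{i}$ is replaced by $\hat{s}_{i}$ in \eqref{eq-filter}, so that only samples are used, then it remains true with $\theta^{2}+\max_{i}\Delta_{i}$ in place of $\theta^{2}$.
\end{enumerate}
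\end{corollary}

\begin{remark}
Theorem \ref{thm-1} is intended for moving references. If $e_{\dx}$ and $w$ vanish, the estimate in \cite{RD} has no residual, whereas \eqref{eq-main} retains $C\theta^{2}$. We also do not claim that the transmissions stop when the reference is at rest. An estimate of the form given in \cite{RD}, with $\bar{c}$ and the thresholds as additional inputs, is obtained in \eqref{eq-coarse}. Exact convergence is covered by the next theorem with $\nu=0$.
\hfill$\square$
\end{remark}

\subsection{Large Delays and Weakly Stable Loops}

We next drop the small-delay condition and Assumptions \ref{asn-4}--\ref{asn-5}, and make the dependence on the decay rate explicit.

\begin{assumption}
\label{asn-6}
There exist $\mu\in(0,1]$ and a locally Lipschitz function $S(x)\geq|\eta|$, whose sublevel sets have bounded intersection with $\{|x_{\rf}|\leq R\}$, such that
\begin{equation}
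\label{eq-S}
\langle\nabla S(x),f(x,u_{\f},0,0)\rangle\leq-\mu S(x)
\end{equation}
for $|u_{\f}|\leq R$ and almost all $x$. There exist $K\geq1$, $M,\nu\geq0$ and $r\in(0,\infty]$, with $M=0$ or $M(r+\nu)\leq K$, such that the following holds whenever $S(x),|e|,|w|\leq r$ and $(x_{\rf},u_{\f},\dot{u}_{\f})$ is a value taken by the reference. The maps $S$ and $f(\cdot,u_{\f},0,0)$ are $K$-Lipschitz on the ball of radius $r$ about $x$, and, with $Q_{0}:=S(x)+|e|+|w|+\nu$,
\begin{gather*}
|B|\leq K,\qquad|Z|\leq KQ_{0},\qquad|\dot{B}|\leq KMQ_{0},\\
|f(x,u_{\f},e,w)-f(x,u_{\f},0,0)-Be|\leq K(|w|+M|e|^{2}).
\end{gather*}
\end{assumption}

Only the first part is a stability requirement, and it concerns the network-free loop. Under Assumption \ref{asn-1}, the second part holds by compactness for every finite $r$, with $M=\nu=1$ and $K$ large. The constant $\nu$ measures the speed of the reference. The case $M=0$, $r=\infty$ describes globally Lipschitz loops in which $e$ enters through a constant matrix.

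\begin{theorem}
\label{thm-2}
Consider the system \eqref{eq-sys} with the scheme \eqref{eq-filter}--\eqref{eq-trigger}, and let Assumptions \ref{asn-1}--\ref{asn-3} and \ref{asn-6} hold. Take $\bar{c}=\infty$, $\theta_{i}\geq5h_{i}$ and $\delta_{i}(t)\leq\theta_{i}(\nu+S(x(t)))$. There exists $C>0$, depending only on $K$, $N$ and $\max_{i}\Lambda_{i}$, with the following property. If
\begin{equation}
\label{eq-sqrt}
C\theta^{2}\leq\mu
\end{equation}
and, in the case $r<\infty$,
\begin{equation}
\label{eq-basin}
S(x(0))\leq\frac{r}{8},\qquad|e(0)|+\theta\nu+\frac{\|w\|+\theta^{2}\nu}{\mu}\leq\frac{r}{C},
\end{equation}
then the solution exists for all $t\geq0$ and
\begin{align}
\label{eq-thm2}
|\eta(t)|\leq S(x(t))&\leq2\exp(-\mu t/2)\big(S(x(0))+|e(0)|\big)\nonumber\\
&\quad+C(\|w\|+\theta^{2}\nu)/\mu.
\end{align}
\end{theorem}

With $\theta_{i}=5h_{i}$, condition \eqref{eq-sqrt} asks that $\Delta_{i}+(n_{i}+1)T_{i}$ be at most a constant times $\sqrt{\mu}$. The number of packets in transit, which enters the conditions of \cite{YuChen}, plays no role.

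\section{Limits on Tracking Accuracy}
\label{sec-limits}

In this section we show that the correction is needed and that its order is optimal. Consider one agent with measured state and one network with a single node:
\begin{equation}
\label{eq-lb}
\dot{x}_{\p}=f_{0}(x_{\p})+Gu,\qquad\dot{x}_{\rf}=f_{0}(x_{\rf})+Gu_{\f}.
\end{equation}
Here $f_{0}$ is $K$-Lipschitz and $G\neq0$. Fix $v$ with $|Gv|=1$. A \emph{ZOH scheme} is any rule under which $u$ changes only when a packet arrives. It is \emph{uncorrected} if the packets carry the samples of $(x_{\p},x_{\rf},u_{\f})$ and $u=\hat{u}_{\f}+k(\hat{x}_{\p},\hat{x}_{\rf})$, where $|Gk(y,y')|\leq K|y-y'|$. In both cases the triggering rule is arbitrary. Let $\mathfrak{r}:=\limsup_{t\to\infty}N_{1}(t)/t$ be finite.

\begin{theorem}
\label{thm-3}
Consider \eqref{eq-lb} with all delays equal to $\Delta\in[0,1/4]$. In i) and ii), let $\dot{u}_{\f}=v$ on each interval $(2n,2n+1)$, $n=0,1,\ldots$
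\begin{enumerate}[i)]
\item Every ZOH scheme satisfies
\begin{equation*}
\limsup_{t\to\infty}|\eta(t)|\geq\frac{1}{4(4+K)(1+2\mathfrak{r})^{2}}.
\end{equation*}
\item Every uncorrected scheme satisfies
\begin{equation*}
\limsup_{t\to\infty}|\eta(t)|\geq\frac{\max\{\Delta,(1+2\mathfrak{r})^{-1}\}}{16(4+K)}.
\end{equation*}
\item Suppose that the scheme is deterministic and causal, so that, for given initial data, $u$ on $[0,t+\Delta)$ is determined by $u_{\f}$ on $[0,t]$. For every $t_{0}\geq0$, one of the two inputs $u_{\f}(t)=\pm\min\{(t-t_{0})_{+},1\}v$ gives
\begin{equation*}
\sup_{t\geq t_{0}}|\eta(t)|\geq\frac{\Delta^{2}}{2(1+K)}.
\end{equation*}
\end{enumerate}
\end{theorem}

The input in i) and ii) can be smooth and periodic. Under sampling with period $T\leq1$, we have $1+2\mathfrak{r}\leq3/T$. Consider an estimate of the form \eqref{eq-main-eta} that covers all the above inputs. Its residual is at least of order $(T+\Delta)^{2}$ for a causal ZOH scheme, and at least of order $T+\Delta$ for an uncorrected one. Likewise, accuracy $\epsilon$ needs a packet rate of order at least $\epsilon^{-1/2}$ in the first case and $\epsilon^{-1}$ in the second. Section \ref{subsec-ex1} shows that Theorem \ref{thm-1} applies to systems of the form \eqref{eq-lb}. Thus its accuracy and its packet rate are both of optimal order.

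\section{Examples}
\label{sec-examples}

\subsection{Coupled Agents with Constant Input Matrices}
\label{subsec-ex1}

Consider $\dot{x}^{i}_{\p}=f^{i}_{0}(x_{\p})+G_{i}u_{i}$ with measured states, TOD protocols, and $u_{i}=\hat{u}^{i}_{\f}+k_{i}(\hat{x}^{i}_{\p},\hat{x}^{i}_{\rf})$. Let $f^{i}_{0}$ and $k_{i}$ be $C^{2}$ and globally Lipschitz, with $k_{i}(y,y)=0$. Suppose that a positive definite quadratic form $V_{0}(\eta)$ satisfies $\dot{V}_{0}\leq-|\eta|^{2}$ without the networks. With the networks, there is then $K_{0}>0$ such that
\begin{align*}
|\dot{\eta}|&\leq K_{0}(|\eta|+|e_{\ax}|+|e_{\dx}|),\\
\dot{V}_{0}&\leq-|\eta|^{2}/2+K_{0}(|e_{\ax}|^{2}+|e_{\dx}|^{2}).
\end{align*}
Take $\lambda_{i}\in(0,1)$ with $\lambda^{2}_{i}\geq1-1/\ell_{i}$. Following the construction in \cite{Heemels}, set
\begin{equation*}
W_{i}:=\max\{\lambda^{b_{i}}_{i}|e^{i}_{\ax}|,\ |e^{i}_{\ax}+m^{i}_{\ax}|\},
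\end{equation*}
where $m^{i}_{\ax}$ is formed from $m_{i}$ as $e^{i}_{\ax}$ is from $e_{i}$. Conditions \eqref{eq-W1} and \eqref{eq-W3} are immediate. Condition \eqref{eq-W2} follows from
\begin{equation*}
|(P_{i}(\kappa_{i},e_{i}))_{\ax}|\leq\lambda_{i}|e_{i}|+|e^{i}_{\dx}|\leq\lambda_{i}|e^{i}_{\ax}|+3|e^{i}_{\dx}|.
\end{equation*}
Since $\dot{e}_{\ax}=-\dot{\eta}$, condition \eqref{eq-W4} holds with $L_{ib}=0$ and $H_{ib}=K_{0}(|\eta|+|e_{\ax}|)$. Since $|e^{i}_{\ax}|\leq W_{i}/\lambda_{i}$, Assumption \ref{asn-5} holds with $V=8NK^{2}_{0}V_{0}$, large $\gamma_{ib}$, and $\alpha_{1}$ quadratic near zero. Condition \eqref{eq-region} holds for small $\bar{T}_{i},\bar{\Delta}_{i}>0$ once $(1+\varrho_{i0})(1+\varrho_{i1})\lambda^{2}_{i}<1$, with suitable initial values in \eqref{eq-phi}. Hence \eqref{eq-main-eta} holds along every reference satisfying Assumption \ref{asn-1}.

The scalar case $f_{0}(y)=-y$, $G=1$, $k(y,y')=y'-y$ has bounded references and is also of the form \eqref{eq-lb}. Another instance is given by the coupled robot arms of \cite[Section VII]{RD}, under a feedback that cancels the difference of the gravity terms and makes the linear tracking error dynamics Hurwitz.

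\subsection{A Weakly Damped Loop}

Identify $\mathbb{R}^{2}$ with $\mathbb{C}$, let $A:=-\mu+\mathrm{i}$ with $\mu\in(0,1]$, and consider
\begin{equation*}
\dot{x}_{\p}=\hat{u}_{\f}+A(\hat{x}_{\p}-\hat{x}_{\rf}),\qquad\dot{x}_{\rf}=u_{\f}
\end{equation*}
over one network with a single node. Assumption \ref{asn-6} holds with $S=|\eta|$, $K=3$, $M=0$, $r=\infty$ and $\nu=R$. By Theorem \ref{thm-2}, there is an absolute constant $c_{0}>0$ such that the corrected scheme with $\theta=5h_{1}$ satisfies \eqref{eq-thm2} globally whenever $T+\Delta\leq c_{0}\sqrt{\mu}$.

Now use uncorrected samples, with sampling period $T>2\mu$, no delay, $u_{\f}=0$, $e(0)=0$ and $\eta(0)\neq0$. Under any triggering rule, a hold interval has length $\tau\geq T$. Over this interval $|\eta|^{2}$ is multiplied by
\begin{equation*}
|1+\tau A|^{2}\geq1+\tau(\tau-2\mu)\geq1+T(T-2\mu)>1.
\end{equation*}
Thus $\eta$ is unbounded, whether the number of transmissions is finite or infinite. In this example the correction raises the admissible sampling period from at most $2\mu$ to at least $c_{0}\sqrt{\mu}$.

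\section{Conclusions}
\label{sec-conclusion}

For smooth networked MAS with bounded references, and under the stated Lyapunov conditions, a local correction of the transmitted values reduces the residual tracking error from first to second order. The admissible region of \cite{RD} is retained, and the new order is optimal for causal ZOH schemes. Under regional assumptions, the same correction handles large delays and admits sampling periods and delays of the order of the square root of the decay rate. The constants have not been optimized. Sharp constants, packet losses and quantization are left for future work.

\appendices

\section{Proof of Lemma \ref{lem-1}}
\label{app-A}

We omit the index $i$. Define
\begin{equation*}
\omega(u):=\Lambda\exp\big(-(u-\Delta-T)_{+}/(nT)\big),\qquad u\geq0.
\end{equation*}
Since $\sigma h\leq1/20$ and $\exp(y)\leq(1-y)^{-1}$ on $[0,1)$,
\begin{equation}
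\label{eq-kernel}
\begin{aligned}
\sup_{u\geq0}\omega(u)\exp(\sigma u)&\leq\Lambda\exp(\sigma(\Delta+T))\leq\tfrac{20}{19}\Lambda,\\
\int^{\infty}_{0}\omega(u)\exp(\sigma u)\,du&\leq\frac{h\exp(\sigma(\Delta+T))}{1-\sigma nT}\leq\tfrac{20}{19}h.
\end{aligned}
\end{equation}

Fix $t>0$. Let $t'$ be the larger of $(t-\Delta)_{+}$ and the sending time of the last packet received by time $t$, if there is one. By Assumption \ref{asn-2}, the packets received by $t$ are exactly those sent by $t'$. Hence $\hat{z}(t)=\hat{s}(t')$ and
\begin{equation}
\label{eq-d}
d(t)=a(t')-(s(t)-s(t')),\qquad0\leq t-t'\leq\Delta.
\end{equation}
Let $u_{0}$ be the last silent sampling instant in $(0,t']$, so that $|a(u_{0})|\leq\delta(u_{0})$. If there is none, let $u_{0}:=0$, so that $a(u_{0})=e(0)$. Let $u_{1}<\cdots<u_{J}$ be the sampling instants in $(u_{0},t']$, all of which are transmissions, and let $u_{J+1}:=t'$. Apply \eqref{eq-protocol} with
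\begin{align*}
v_{0}&=a(u_{0})-(s(u_{1})-s(u_{0})),\\
v_{k}&=-(s(u_{k+1})-s(u_{k})),\qquad1\leq k\leq J.
\end{align*}
By \eqref{eq-send}, $\xi_{J}=a(t')$. For $u\in[u_{k},u_{k+1}]$ we have $t-u\leq\Delta+(J-k+1)T$, so $\Lambda\exp(-(J-k)/n)\leq\omega(t-u)$. Also $\omega\geq1$ on $[0,\Delta]$. Therefore \eqref{eq-d} gives
\begin{equation*}
|d(t)|\leq\omega(t-u_{0})|a(u_{0})|+\int^{t}_{0}\omega(t-u)|\dot{s}(u)|\,du.
\end{equation*}
By \eqref{eq-kernel} and $\dot{s}=\dot{z}+\dot{c}$, the right-hand side is at most $\frac{20}{19}(E(t)+h\|\dot{c}\|_{\sigma,t})$.

Since $|\sat(d)|\leq|d|$ and $\sigma\theta\leq1/4$, variation of constants in \eqref{eq-filter} gives
\begin{equation*}
\|c\|_{\sigma,t}\leq\tfrac{4}{3}\|d\|_{\sigma,t},\qquad\theta\|\dot{c}\|_{\sigma,t}\leq\tfrac{7}{3}\|d\|_{\sigma,t}.
\end{equation*}
With $\theta\geq5h$, it follows that
\begin{equation*}
|d(t)|\leq\tfrac{20}{19}E(t)+\tfrac{28}{57}\|d\|_{\sigma,t}.
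\end{equation*}
The right-hand side times $\exp(\sigma t)$ is nondecreasing in $t$, so the right-hand side also bounds $\|d\|_{\sigma,t}$, which is finite. Hence $\|d\|_{\sigma,t}$ and $|d(t)|$ are at most $\frac{60}{29}E(t)$, and $|c(t)|+|d(t)|\leq\frac{140}{29}E(t)$. At $t=0$ this is trivial. The first inequality in \eqref{eq-lem-a} follows from $e=c+d$ and \eqref{eq-filter}.

For \eqref{eq-lem-b}, let $u_{0}$ be the left endpoint of the interval, and let $u_{1},u_{2},\ldots$ be the transmission instants in it. Silent instants change neither $\hat{s}$ nor $\kappa$. With $v_{k}$ as above, we therefore have $\xi_{k}=a(u^{-}_{k+1})$. Sum \eqref{eq-protocol} over $J$ and use $\sum_{k\geq0}\exp(-k/n)\leq n+1$.
\hfill$\blacksquare$

\section{Proofs of Main Results}
\label{app-B}

\subsection{Proof of Theorem \ref{thm-1}}

Steps 1 and 2 prove a coarse global bound, using only $|c_{i}|\leq\bar{c}$. Steps 3 and 4 refine it. All constants and comparison functions are independent of the solution, the sampling instants, the delays and the parameters in \eqref{eq-params}.

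\textbf{Step 1: A Function that Does Not Increase at Jumps.}
Each coordinate of $(\hat{y}_{\rf},\hat{u}_{\f})$ equals its initial value or an earlier value of the corresponding coordinate of $z+c$. By Assumption \ref{asn-1}, the number
\begin{equation*}
\rho:=\sup|e_{\dx}|+\bar{c}+\max_{i}\sup\delta_{i},
\end{equation*}
with suprema over the interval of existence, is therefore bounded by a constant.

Let $\tau_{i}$ be the time since the last sampling instant of network $i$. Let $b_{i}=1$ while a packet is in transit and $b_{i}=0$ otherwise. Let $m_{i}$ be piecewise constant, with $m_{i}(0)=0$ and
\begin{equation*}
m^{+}_{i}=\begin{cases}
P_{i}(\kappa_{i},a_{i})-a_{i}&\text{at a transmission},\\
-e_{i}-m_{i}&\text{at an arrival},\\
0&\text{at a silent instant}.
\end{cases}
\end{equation*}
Since the delays are small, $b_{i}=0$ and $a_{i}=e_{i}-c_{i}$ just before each sampling, and $e^{+}_{i}=e_{i}+m_{i}$ at each arrival.

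Put $D:=2M_{W}\rho+\alpha_{2}(\rho)+\alpha_{3}(\rho)$. At a transmission, apply \eqref{eq-W2} at the point $a_{i}$ and use the constant $M_{W}$ twice. This gives $W^{+}_{i}\leq\lambda_{i}W_{i}+D$. At an arrival, \eqref{eq-W3} gives $W^{+}_{i}\leq W_{i}+D$. At a silent instant, $|e_{i}|\leq\delta_{i}+\bar{c}\leq\rho$, and \eqref{eq-W1} gives $W^{+}_{i}\leq D$.

As in \cite{Carnevale, Heemels, RD}, let $Y_{i}:=\gamma_{ib_{i}}\phi_{ib_{i}}(\tau_{i})W^{2}_{i}$. All the factors $\gamma_{ib_{i}}\phi_{ib_{i}}(\tau_{i})$ lie in a fixed interval $[y_{-},y_{+}]\subset(0,\infty)$. With $\varrho:=\min_{i,b}\varrho_{ib}$ and $k_{0}:=(1+(\sqrt{1+\varrho}-1)^{-1})^{2}$, we have
\begin{equation*}
(s+D)^{2}\leq\max\{(1+\varrho)s^{2},k_{0}D^{2}\},\qquad s\geq0.
\end{equation*}
Let $Y_{*}:=y_{+}k_{0}D^{2}$. Using \eqref{eq-region-a} at transmissions and \eqref{eq-region-b} at arrivals, we obtain $Y^{+}_{i}\leq\max\{Y_{i},Y_{*}\}$ at all three kinds of jumps. Consequently,
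\begin{equation*}
U:=V(x)+\sum^{N}_{i=1}(Y_{i}-Y_{*})_{+}
\end{equation*}
does not increase at jumps. The truncation at $Y_{*}$ makes the bounds below independent of the frequency of the jumps.

\textbf{Step 2: Global Boundedness.}
Write $\bar{\alpha}:=\alpha_{3}(\rho+\|w\|)$. Between jumps, \eqref{eq-W4} and \eqref{eq-phi} give, with indices omitted,
\begin{align*}
\dot{Y}&\leq-\gamma^{2}W^{2}-(1+\varrho)\gamma^{2}\phi^{2}W^{2}+2\gamma\phi W(H+\bar{\alpha})\\
&\leq-\gamma^{2}W^{2}+H^{2}+\bar{\alpha}^{2}/\varrho
\end{align*}
almost everywhere. Add the derivative of $(Y_{i}-Y_{*})_{+}$ to the $i$-th summand in \eqref{eq-V3}. Where $Y_{i}>Y_{*}$, the result is at most
\begin{equation*}
-\mu_{0}W^{2}_{i}+\bar{\alpha}^{2}/\varrho\leq-(\mu_{0}/y_{+})(Y_{i}-Y_{*})_{+}+\bar{\alpha}^{2}/\varrho.
\end{equation*}
Where $Y_{i}\leq Y_{*}$, the derivative vanishes almost everywhere, and the result is at most $\gamma^{2}_{ib_{i}}Y_{*}/y_{-}$. Hence $\dot{U}\leq-\varpi U+\alpha_{4}(\rho+\|w\|)$, with $\varpi:=\min\{2\mu,\mu_{0}/y_{+}\}$ and some $\alpha_{4}\in\mathcal{K}_{\infty}$. Together with Step 1, \eqref{eq-W1} and \eqref{eq-V1}, this gives
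\begin{equation}
\label{eq-coarse}
V+y_{-}\sum^{N}_{i=1}W^{2}_{i}\leq\exp(-\varpi t)\alpha_{5}(X_{0})+\alpha_{5}(\rho+\|w\|)
\end{equation}
for some $\alpha_{5}\in\mathcal{K}_{\infty}$. By \eqref{eq-W1}, \eqref{eq-V1}, \eqref{eq-V2} and the bounds on $x_{\rf}$ and $e_{\dx}$, both $x$ and $e$ are bounded. There are finitely many jumps in finite time, so the solution exists for all $t\geq0$.

\textbf{Step 3: First-Order Bound on the Errors.}
Let $y\geq0$ be a signal, and let $A\geq0$ be a number that stays bounded as the parameters range over \eqref{eq-params}. Write $y\preceq A$ if
\begin{equation*}
y(t)\leq CA+\beta(X_{0},t)+\chi(\|w\|)
\end{equation*}
for almost all $t$, with some $C>0$, $\beta\in\mathcal{KL}$ and $\chi\in\mathcal{K}_{\infty}$ that are uniform in the sense stated above. For right-continuous $y$, the bound then holds for all $t$. We use four rules.
\begin{enumerate}[(R1)]
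\item If $y\preceq A$ and $y'\preceq A'$, then $y+y'\preceq A+A'$ and $yy'\preceq AA'$.
\item If $y\preceq1$ and $\psi\geq0$ is nondecreasing, then $\psi(y)\preceq1$.
\item If $y\preceq A$, then $\|y\|_{\sigma,t}\preceq A$ and $\esssup_{|s-t|\leq l}y(s)\preceq A$ for fixed $\sigma,l>0$.
\item If $\int^{t+1}_{t}y\,ds\preceq A$, in particular if $y\preceq A$, then $\int^{t}_{0}\exp(-\mu(t-s))y(s)\,ds\preceq A$.
\end{enumerate}
Rule (R1) follows by expanding, since $A$ and $A'$ are bounded. For (R2), majorize $\psi$ by a constant plus some $\psi_{0}\in\mathcal{K}_{\infty}$, and use
\begin{equation}
\label{eq-split}
\psi_{0}(s_{1}+s_{2}+s_{3})\leq\psi_{0}(3s_{1})+\psi_{0}(3s_{2})+\psi_{0}(3s_{3}).
\end{equation}
For (R3), split $[0,t]$ at $t/2$, and note that $\beta(X_{0},(t-l)_{+})$ has a $\mathcal{KL}$ majorant. For (R4), divide $[0,t]$ into unit intervals and split the resulting geometric sum at $t/2$.

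Step 2 shows that $|x|+|e|\preceq1$, so $|\dot{x}|+|\dot{z}|\preceq1$ by (R2). Apply Lemma \ref{lem-1} with $\sigma=1/(4\bar{\theta})$. Since $\delta_{i},h_{i}\leq\theta_{i}$, rules (R1) and (R3) give
\begin{equation}
\label{eq-first}
E_{i}\preceq\theta_{i},\qquad|c|+|d|+|e|\preceq\theta,\qquad|q|\preceq\theta^{2}.
\end{equation}
This proves \eqref{eq-main-e}. Moreover, by \eqref{eq-lem-a},
\begin{equation*}
|\dot{s}_{i}|\leq|\dot{z}_{i}|+5\Lambda_{i}+\|\dot{z}_{i}\|_{\sigma,t}+5\Lambda_{i}\theta^{-1}_{i}\exp(-\sigma t)|e_{i}(0)|.
\end{equation*}
The long-run average of $|\dot{s}_{i}|$ is thus at most $C+\chi(\|w\|)$. In case iii), each summand in \eqref{eq-lem-b} exceeds $\theta_{i}$, and \eqref{eq-rate} follows.

\textbf{Step 4: Second-Order Bound on the Tracking Error.}
By (R2), $|B|+|\dot{B}|\preceq1$. Hence $|\tilde{x}-x|\preceq\theta^{2}$ and $|\tilde{x}|\preceq1$. Put $S:=\sqrt{V}$. Consider the ball about the origin of radius $1+R+|x|+|\tilde{x}|+|e|+|w|$. Let $K(t)$ be the largest of the Lipschitz constant of $S$ and the suprema of the first and second derivatives of $f$ on this ball. Then $K\preceq1$ by (R2). Also
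\begin{equation*}
|o_{i}|=(|d_{i}|-\bar{c})_{+}\leq|d_{i}|^{2}/(4\bar{c}).
\end{equation*}
Taylor's formula in \eqref{eq-pi}, together with \eqref{eq-first} and $|w|\preceq0$, gives
\begin{equation*}
|\pi|\leq K(|e|^{2}+|w|+|\tilde{x}-x|)+\frac{|B||d|^{2}}{4\bar{c}}+|\dot{B}||q|\preceq\theta^{2}.
\end{equation*}

Set $e=0$, $m=0$ and $w=0$ in \eqref{eq-V3}. By \eqref{eq-W1}, all $W_{i}$ vanish, so \eqref{eq-S} holds almost everywhere on $\{S>0\}$. On $\{S=0\}$, the gradient of $S$ is zero wherever it exists, so \eqref{eq-S} holds there too. By \eqref{eq-shift} and the facts in Section \ref{sec-preliminaries},
\begin{equation}
\label{eq-Sdot}
\tfrac{d}{dt}S(\tilde{x})\leq-\mu S(\tilde{x})+K|\pi|
\end{equation}
almost everywhere. Since $S(\tilde{x}(0))^{2}\leq\alpha_{2}(X_{0})$, rule (R4) gives $S(\tilde{x})\preceq\theta^{2}$. Hence $S(x)\leq S(\tilde{x})+K|\tilde{x}-x|\preceq\theta^{2}$, which is \eqref{eq-main}.

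Finally, $|\eta|\leq\psi_{0}(S(x))$ with $\psi_{0}(s):=\alpha^{-1}_{1}(s^{2})$. In case ii), $\psi_{0}(s)/s$ is bounded on bounded intervals. Then \eqref{eq-main} and \eqref{eq-split} give \eqref{eq-main-eta}.
\hfill$\blacksquare$

\subsection{Proof of Corollary \ref{cor-1}}

Steps 1 and 2 are unchanged, because they use the correction only through $|c_{i}|\leq\bar{c}$ at sampling instants. In particular $|\dot{x}|+|\dot{z}|\preceq1$, and $|\dot{z}^{\sharp}|\preceq1$ by (R3).

Let $\hat{z}^{\sharp}:=\hat{z}$ in case a) and $\hat{z}^{\sharp}:=\hat{s}$ in case b). Put $e^{\sharp}:=\hat{z}^{\sharp}-z^{\sharp}$, $s:=z^{\sharp}+c$ and $d:=e^{\sharp}-c$. Since $z^{\sharp}_{i}=z_{i}$ at sampling instants, these signals obey \eqref{eq-filter}--\eqref{eq-trigger} for the input $z^{\sharp}$, with zero delays in case b). Lemma \ref{lem-1} gives \eqref{eq-first} with $e^{\sharp}$ in place of $e$, and \eqref{eq-rate} follows as before.

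We next estimate $e-e^{\sharp}=(\hat{z}-\hat{z}^{\sharp})-(z-z^{\sharp})$. On a sampling interval, $|z_{i}-z^{\sharp}_{i}|$ is at most $T_{i}$ times the essential oscillation of $\dot{z}_{i}$. Thus $|z-z^{\sharp}|\preceq\theta$. In case b), $a=d$, and $\hat{z}_{i}-\hat{s}_{i}$ vanishes unless a packet is in transit. If that packet was sent at $t^{i}_{j}$, then $|\hat{z}_{i}-\hat{s}_{i}|\leq|a_{i}({t^{i}_{j}}^{-})|$. By (R3), $|e|\preceq\theta$ in both cases.

Over a sampling interval, the oscillations of $x$, $u_{\f}$, $\dot{u}_{\f}$, $e$ and $w$ are now all $\preceq\theta$. Since $Z$ is locally Lipschitz, the same holds for $\dot{z}$. Therefore $|z-z^{\sharp}|\preceq\theta^{2}$.

In case b), each packet is in transit for at most $\Delta_{i}$. With $t':=(t-\bar{\Delta}_{i}-1)_{+}$, inequality \eqref{eq-lem-b} gives
\begin{multline*}
\int^{t+1}_{t}|\hat{z}_{i}-\hat{s}_{i}|\,du\\
\leq\Lambda_{i}(n_{i}+1)\Delta_{i}\Big(|a_{i}(t')|+\int^{t+1}_{t'}|\dot{s}_{i}|\,du\Big)\preceq\Delta_{i}.
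\end{multline*}
Here we used $\Delta_{i}|\dot{s}_{i}|\leq\Delta_{i}|\dot{z}^{\sharp}_{i}|+5(\Delta_{i}/\theta_{i})E_{i}\preceq\Delta_{i}$, which holds because $\Delta_{i}/\theta_{i}\leq1$.

Now $\dot{q}=-e^{\sharp}+o$, so $\pi$ in \eqref{eq-pi} acquires the single extra term $B(e-e^{\sharp})$. Step 4, with (R3) and (R4) applied to this term, proves both claims.
\hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm-2}}

The constants $C_{1},\ldots,C_{4}$ below depend only on $K$, $N$ and $\max_{i}\Lambda_{i}$, and $C\geq64$ is chosen last. By \eqref{eq-sqrt}, $\theta\leq C^{-1/2}$. Put $\sigma:=1/(4\theta)$, so that $\sigma\geq2\geq2\mu$. Let $[0,t^{*})$ be the largest interval on which the solution exists and $S(x),|e|\leq r$. By \eqref{eq-basin} and right-continuity, $t^{*}>0$, and also $\|w\|\leq r$. On this interval, define
\begin{equation*}
Q(t):=\|S(x)\|_{\mu/2,t}+\|w\|+\nu\leq2r+\nu.
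\end{equation*}

\textbf{Step 1: Bound on the Errors.}
Let $E:=\sum_{i}E_{i}$. The bounds on $\delta_{i}$ and $Z$, and $h_{i}\leq\theta$, give
\begin{equation*}
E(t)\leq C_{1}\big(\exp(-\sigma t)|e(0)|+\theta Q(t)+\theta\|e\|_{\sigma,t}\big).
\end{equation*}
Since $\exp(\sigma t)E(t)$ is nondecreasing, Lemma \ref{lem-1} gives $\|e\|_{\sigma,t}\leq5E(t)$. For large $C$ we have $10C_{1}\theta\leq1$, and so
\begin{equation}
\label{eq-ce}
|c(t)|+|e(t)|\leq C_{2}\big(\exp(-\sigma t)|e(0)|+\theta Q(t)\big).
\end{equation}
If $r<\infty$ and $C$ is large, the right-hand side is at most $r/2$ by \eqref{eq-basin}, and $|\tilde{x}-x|\leq K\theta|c|\leq r$.

\textbf{Step 2: Bound on $S$.}
Since $\bar{c}=\infty$, we have $o=0$. By \eqref{eq-pi} and Assumption \ref{asn-6},
\begin{equation*}
|\pi|\leq K\|w\|+KM|e|^{2}+(KMQ_{0}+K^{2})\theta|c|.
\end{equation*}
We have $M|e(0)|\leq K$, $MQ\leq2K$ and $MQ_{0}\leq3K$. Thus \eqref{eq-ce} gives
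\begin{equation*}
|\pi|\leq K\|w\|+C_{3}\big(\exp(-\sigma t)|e(0)|+\theta^{2}Q(t)\big).
\end{equation*}
Inequality \eqref{eq-Sdot} holds with the constant $K$. Integrate it, using $\sigma-\mu\geq1/(8\theta)$ and $Q(s)\leq\exp(\mu(t-s)/2)Q(t)$ for $s\leq t$. With $S(x)\leq S(\tilde{x})+K^{2}\theta|c|$ and $\mu\leq1$, we obtain
\begin{align*}
S(x(t))&\leq\exp(-\mu t)\big(S(x(0))+C_{4}\theta|e(0)|\big)\\
&\quad+C_{4}\big(\|w\|+\theta^{2}Q(t)\big)/\mu.
\end{align*}
For large $C$ we have $C_{4}\theta\leq1$ and $2C_{4}\theta^{2}\leq\mu$. Take the norm $\|\cdot\|_{\mu/2,t}$ of both sides and absorb the term containing $\|S(x)\|_{\mu/2,t}$. This gives \eqref{eq-thm2} on $[0,t^{*})$, with $4C_{4}$ in place of $C$.

\textbf{Step 3: Continuation.}
Suppose that $t^{*}<\infty$. By Steps 1 and 2, the signals $S(x)$, $e$ and $c$ are bounded on $[0,t^{*})$, and hence so is $x$. The solution therefore extends beyond $t^{*}$, which is a contradiction if $r=\infty$. If $r<\infty$, then Step 2 and \eqref{eq-basin} give $S(x(t^{*}))\leq r/2$ for large $C$. The number $E(t^{*})$ depends only on the signals before $t^{*}$, so \eqref{eq-ce} holds at $t^{*}$ and $|e(t^{*})|\leq r/2$. Right-continuity now contradicts the maximality of $t^{*}$.
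\hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm-3}}

For i) and ii), we may assume that the upper limit of $|\eta|$ is finite. Take any $\epsilon$ larger than it. We have
\begin{equation}
\label{eq-etadot}
|\dot{\eta}-G(u-u_{\f})|\leq K|\eta|.
\end{equation}
By the definition of $\mathfrak{r}$, infinitely many intervals $(2n,2n+1)$ contain at most $2\mathfrak{r}$ arrivals. Choose one on whose closure $|\eta|\leq\epsilon$.

i) Suppose that $u$ is constant on a subinterval $(t-l,t+l)$. Then
\begin{multline*}
\eta(t+l)-2\eta(t)+\eta(t-l)\\
=\int^{l}_{0}[\dot{\eta}(t+s)-\dot{\eta}(t-l+s)]\,ds.
\end{multline*}
By \eqref{eq-etadot}, this differs from $-l^{2}Gv$ by at most $2Kl\epsilon$. Since $l\leq1/2$,
\begin{equation}
\label{eq-l}
l^{2}\leq(4+K)\epsilon.
\end{equation}
There is such a subinterval with $2l\geq(1+2\mathfrak{r})^{-1}$, which proves i).

ii) If there is no arrival in $(2n+\frac{1}{4},2n+\frac{3}{4})$, then \eqref{eq-l} holds with $l=1/4$, which suffices. Otherwise, at each $t\in I:=[2n+\frac{3}{4},2n+1]$, the held sample was taken at some time $\varsigma(t)\in[2n,t]$. Hence $|Gk(\hat{x}_{\p},\hat{x}_{\rf})|\leq K\epsilon$ and $G(\hat{u}_{\f}-u_{\f})=-(t-\varsigma(t))Gv$ on $I$. The age $t-\varsigma(t)$ equals $\Delta$ plus the time since the last arrival. The arrivals cut $I$ into at most $1+2\mathfrak{r}$ pieces. By the Cauchy--Schwarz inequality and integration of \eqref{eq-etadot} over $I$,
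\begin{equation*}
\frac{\Delta}{4}+\frac{1}{32(1+2\mathfrak{r})}\leq\int_{I}(t-\varsigma(t))\,dt\leq2\epsilon+\frac{K\epsilon}{2}.
\end{equation*}
This proves ii).

iii) The two inputs agree on $[0,t_{0}]$, so they produce the same $x_{\p}$ on $[0,t_{0}+\Delta]$. Let $\zeta$ be the difference of the two reference states. Then $\zeta(t_{0})=0$, and $|\dot{\zeta}-2(t-t_{0})Gv|\leq K|\zeta|$ on $[t_{0},t_{0}+\Delta]$. Integration gives $\Delta^{2}\leq(1+K\Delta)\max|\zeta|$ on this interval. At a time where the maximum is attained, one of the two tracking errors has norm at least $|\zeta|/2$.
\hfill$\blacksquare$

\begin{thebibliography}{99}

\bibitem{Walsh}
G. C. Walsh, H. Ye, and L. G. Bushnell, ``Stability analysis of networked control systems,'' \emph{IEEE Trans. Control Syst. Technol.}, vol. 10, no. 3, 2002.

\bibitem{NesicTeel}
D. Ne\v{s}i\'{c} and A. R. Teel, ``Input-output stability properties of networked control systems,'' \emph{IEEE Trans. Autom. Control}, vol. 49, no. 10, 2004.

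\bibitem{Carnevale}
D. Carnevale, A. R. Teel, and D. Ne\v{s}i\'{c}, ``A Lyapunov proof of an improved maximum allowable transfer interval for networked control systems,'' \emph{IEEE Trans. Autom. Control}, vol. 52, no. 5, 2007.

\bibitem{Heemels}
W. P. M. H. Heemels, A. R. Teel, N. van de Wouw, and D. Ne\v{s}i\'{c}, ``Networked control systems with communication constraints: Tradeoffs between transmission intervals, delays and performance,'' \emph{IEEE Trans. Autom. Control}, vol. 55, no. 8, 2010.

\bibitem{Wang}
W. Wang, R. Postoyan, D. Ne\v{s}i\'{c}, and W. P. M. H. Heemels, ``Periodic event-triggered control for nonlinear networked control systems,'' \emph{IEEE Trans. Autom. Control}, vol. 65, no. 2, 2020.

\bibitem{YuChen}
H. Yu and T. Chen, ``Periodic event-triggered networked control systems subject to large transmission delays,'' arXiv:2106.15806, 2021.

\bibitem{Scheres}
K. J. A. Scheres, V. S. Dolk, M. S. Chong, R. Postoyan, and W. P. M. H. Heemels, ``Distributed periodic event-triggered control of nonlinear multi-agent systems,'' arXiv:2202.06282, 2022.

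\bibitem{Wouw}
N. van de Wouw, P. Naghshtabrizi, M. B. G. Cloosterman, and J. P. Hespanha, ``Tracking control for sampled-data systems with uncertain time-varying sampling intervals and delays,'' \emph{Int. J. Robust Nonlinear Control}, vol. 20, no. 4, 2010.

\bibitem{Postoyan}
R. Postoyan, N. van de Wouw, D. Ne\v{s}i\'{c}, and W. P. M. H. Heemels, ``Tracking control for nonlinear networked control systems,'' \emph{IEEE Trans. Autom. Control}, vol. 59, no. 6, 2014.

\bibitem{RenXiong}
W. Ren and J. Xiong, ``Tracking control of nonlinear networked and quantized control systems with communication delays,'' arXiv:1910.08944, 2019.

\bibitem{RenQuant}
W. Ren, D. V. Dimarogonas, and R. M. Jungers, ``Event-triggered tracking control of networked and quantized control systems,'' arXiv:2110.09786, 2021.

\bibitem{RD}
W. Ren and D. V. Dimarogonas, ``Event-triggered tracking control of networked multi-agent systems,'' arXiv:2202.10752, 2022.

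\bibitem{Inose}
H. Inose, Y. Yasuda, and J. Murakami, ``A telemetering system by code modulation: $\Delta$-$\Sigma$ modulation,'' \emph{IRE Trans. Space Electron. Telemetry}, vol. SET-8, 1962.

\bibitem{Stich}
S. U. Stich and S. P. Karimireddy, ``The error-feedback framework: Better rates for SGD with delayed gradients and compressed updates,'' \emph{J. Mach. Learn. Res.}, vol. 21, 2020.

\bibitem{Moshagen1}
T. Moshagen, ``Convergence of explicitly coupled simulation tools (cosimulations),'' arXiv:1704.06931, 2017.

\bibitem{Sadjina}
S. Sadjina and E. Pedersen, ``Energy conservation and coupling error reduction in non-iterative co-simulations,'' arXiv:1606.05168, 2016.

\bibitem{Moshagen2}
T. Moshagen, ``On meeting energy balance errors in cosimulations,'' arXiv:1706.07273, 2017.

\bibitem{Eilers}
L. Eilers and J.-P. Pfister, ``Stability analysis of nonlinear spiking control systems,'' arXiv:2612.27257, 2026.

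\bibitem{NesicGrune}
D. Ne\v{s}i\'{c} and L. Gr\"{u}ne, ``Lyapunov-based continuous-time nonlinear controller redesign for sampled-data implementation,'' \emph{Automatica}, vol. 41, no. 7, 2005.

\bibitem{Rajan}
A. Rajan and P. Tallapragada, ``Event-triggered parameterized control of nonlinear systems,'' arXiv:2402.16337, 2024.

\bibitem{Clarke}
F. H. Clarke, \emph{Optimization and Nonsmooth Analysis}. New York: Wiley, 1983.

\bibitem{Tabbara}
M. Tabbara, D. Ne\v{s}i\'{c}, and A. R. Teel, ``Stability of wireless and wireline networked control systems,'' \emph{IEEE Trans. Autom. Control}, vol. 52, no. 9, 2007.

\end{thebibliography}

\end{document}
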